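\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,float,array,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{A Tilt-and-Shift Proof of the Efficient Influence Function for Average Treatment Effects with Treatment-Specific Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{Kim2026}. That theorem identifies the efficient influence function for the average treatment effect (ATE) when the conditional mean is parametric and each treatment arm has its own unknown error distribution. The existing derivation projects the regression score away from two nuisance tangent spaces. We instead write down one submodel: tilt the error density in each arm, and shift the outcome so that the error is centered again. Its score is exactly the claimed influence function. Shifting the outcome in the opposite direction shows that the same function is a gradient. The proof does not determine a tangent space, compute a projection, or integrate by parts, and it uses no general theorem of semiparametric theory. The efficiency bound and its counterpart under a common error distribution follow in a few lines.
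\end{abstract}

\section{Introduction}
Efficient estimation of a treatment effect begins with an influence function. In the unrestricted causal model, that function and the resulting bound for the average treatment effect (ATE) are classical \citep{Hahn1998}. Restricted models take more work. A gradient is no longer unique, and the efficient one is usually found by describing every direction in which the model can move and then solving a projection problem \citep{BickelEtAl1998,Tsiatis2006}.

\citet{Kim2026} follows this route for a model suited to skewed or heavy-tailed outcomes. The conditional mean is known up to a finite-dimensional parameter. Within each arm the error is centered and independent of the covariates, and its density is otherwise unknown. The central result, Theorem~3.2 of that paper, is a closed formula for the efficient influence function (EIF) of the ATE.

This paper proves the formula by reading it as instructions for building a submodel. Apart from a function of the covariates, the formula has two terms. One is a multiple of the error, and is the score of a tilt. The other is a multiple of the location score, and is the score of a shift of the outcome. The two coefficients are matched so that the tilt followed by the shift stays inside the model.

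The simplification has three parts. First, the error densities are perturbed in one direction only, and the mean-zero constraint is met by subtracting a mean. The nuisance tangent spaces are never identified. Second, the gradient property comes from shifting an arbitrary submodel back to the true regression function and differentiating the two restrictions that define the model. Third, the normalizing matrix is found by applying the second step to the submodel of the first. This replaces the inner-product calculations and the integration by parts behind them.

The formula is Kim's, and our contribution is the proof. We establish the efficient regression score together with the ATE formula and take neither from earlier work. The large-sample analysis of the cross-fitted estimators in \citet{Kim2026} is a separate matter and is not revisited.

Section~2 reviews earlier derivations, Section~3 states the model and results, and Section~4 discusses them. All proofs are in the Supplementary Material at the end of this document; the main argument is Section~\ref{sec:main}.

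\section{Existing approaches to the efficiency calculation}
This section compares the proof with the projection method and records the origin of its ingredients. Table~\ref{tab:compare} lists the steps that differ. Both approaches also need elementary rules for computing scores and a product rule for the ATE, which we prove in full.

\begin{table}[H]
\centering
\caption{Steps of the projection method and what replaces them.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.18\textwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.31\textwidth}}
\toprule
Task & Projection method & This paper \\
\midrule
Perturb the error laws & Build mean-preserving density paths for a dense set of directions and identify the closure & One tilt per arm, then recentering \\
Obtain the regression score & Project the location score in each arm, using integration by parts & Add the scores of the tilt and the shift \\
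Normalize & Apply the efficient-score theorem, or evaluate and compare two matrices & Substitute the constructed path into the gradient identity \\
Prove efficiency & Place the gradient in the closed tangent space & The gradient is the score of that path \\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Tangent-space derivations}
Regression with an error independent of the covariates is a standard example in \citet{BickelEtAl1998} and \citet[Chapter~5]{Tsiatis2006}. \citet{Kim2023} derives the efficient score under one unknown error law. \citet{Kim2026} projects within each arm and then accounts for the covariate distribution. Our comparison is with the derivation described in the main text of that paper, whose supplement we have not seen. The tutorial of \citet{Nabi2026} explains the two inclusions needed to identify a tangent space.

A close antecedent of the theorem is \citet{Muller2009}. She treats nonlinear regression with independent centered errors and responses missing at random, which is the one-arm analogue of the present problem. Her Section~4 describes the tangent space and solves within it for the canonical gradient of a general expectation. The mean response is a special case.

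\subsection{Shortcuts and least favorable submodels}
\citet{SeveriniTripathi2001} compute efficiency bounds through Riesz representation on the tangent space. \citet{Frangakis2020} shortens efficient-score calculations by isolating the features of the distribution that a model constrains. Our approach is closer to the hardest-submodel principle of \citet{Stein1956}. \citet{HiroseLee2012} identify an efficient score as the score of a least favorable submodel, and \citet{Sueishi2016} obtains the bound for conditional moment restrictions from an explicit submodel of this kind. Here the submodel must preserve independence as well as a conditional mean.

The individual tools are also known. Tilting is the classical least favorable perturbation for a mean \citep{Efron1981}, and we use the bounded tilt of \citet[Example~25.16]{vdVaart1998}. The rules in Lemma~\ref{lem:rules} for differentiating an expectation and a location shift are versions of results in \citet{IbragimovHasminskii1981} and \citet{Hajek1972}. What we add is their combination into an exact submodel for this problem, and the use of that submodel to fix the normalization.

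\section{Model, efficient influence function, and efficiency bound}
An observation $O=(\bW,A,Y)\sim P_0$ consists of covariates, a binary treatment, and a real outcome. We write $\bX=(A,\bW)$ and $\one_a=\one(A=a)$. An expectation without a subscript is taken under $P_0$.

\subsection{Causal target and identification}
Suppose that $0<P_0(A=1\mid\bW)<1$ almost surely. With consistency and conditional exchangeability \citep{RosenbaumRubin1983}, the ATE equals
\[
\Psi(P_0)=\E\{\E(Y\mid A=1,\bW)-\E(Y\mid A=0,\bW)\}.
\]
Only this observed-data functional is used below. The propensity score need not be bounded away from zero or one.

\subsection{Treatment-specific outcome model}
For a known function $m$, the model consists of the laws under which, for some $\bbeta\in\R^k$,
\begin{equation}\label{eq:model}
Y=m(\bX;\bbeta)+U,\qquad U\perp\bW\mid A,
\end{equation}
where in each arm $U$ has a Lebesgue density, mean zero, and finite positive variance. The law of $\bX$ is unrestricted apart from positivity. The ATE is then the mean of
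\[
\Delta_{\bbeta}(\bW)=m(1,\bW;\bbeta)-m(0,\bW;\bbeta).
\]
At $P_0$, let $\bbeta_0$ be the parameter, and let $f_a$ and $v_a$ be the error density and variance in arm $a$. Throughout, $\varepsilon$ denotes the fixed function $Y-m(\bX;\bbeta_0)$ of the observation.

\subsection{Regularity conditions}
Put $\|Z\|_\wedge=\{\E\min(1,Z^2)\}^{1/2}$. This quantity is subadditive and is at most the $L_2(P_0)$ norm.

\medskip
\noindent\textbf{(A1) Differentiability of the mean.}
Each $m(a,\bw;\cdot)$ is differentiable at $\bbeta_0$, with gradient $q_a(\bw)$. Both $q=q_A(\bW)$ and $\Delta_{\bbeta_0}(\bW)$ are square integrable. For $\bbeta$ near $\bbeta_0$ and some integrable $M(\bW)$,
\begin{align}
\|m(\bX;\bbeta)-m(\bX;\bbeta_0)-q^\top(\bbeta-\bbeta_0)\|_\wedge&=o(|\bbeta-\bbeta_0|),\label{eq:smooth}\\
|\Delta_{\bbeta}(\bw)-\Delta_{\bbeta_0}(\bw)|&\le M(\bw)\,|\bbeta-\bbeta_0|.\label{eq:envelope}
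\end{align}

\noindent\textbf{(A2) Correct specification.}
The law $P_0$ belongs to model \eqref{eq:model}.

\medskip
\noindent\textbf{(A3) Finite location information.}
Each $f_a$ is absolutely continuous, and $J_a=\int\rho_a^2f_a<\infty$. Here $\rho_a=-f_a'/f_a$ where $f_a>0$, and $\rho_a=0$ elsewhere.

\medskip
\noindent\textbf{(A4) Nonsingularity.}
The matrix $I_{\bbeta}$ in \eqref{eq:S} is invertible.

\medskip
We use the standard quadratic-mean definition of a score. Let $P_t$, for $t$ near zero, be a path through $P_0$, with expectations $\E_t$. Let $\xi_t$ be its root densities with respect to $\nu(d\mathbf{x})\,dy$ for a $\sigma$-finite measure $\nu$. The path \emph{has score} $s$ if
\[
(\xi_t-\xi_0)/t\longrightarrow \tfrac12 s\,\xi_0\quad\text{in }L_2 .
\]
A path in the model is \emph{regular} if it has a score, its parameter $\bbeta_t$ has a derivative $\dot\bbeta$ at zero, and the following tail condition holds for small $t$:
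\begin{equation}\label{eq:tails}
\begin{gathered}
\text{the error variances and $\E_t\Delta_{\bbeta_0}^2$ are bounded,}\\
\text{and }\sup\nolimits_t\E_t\{M\one(M>N)\}\to0\text{ as }N\to\infty.
\end{gathered}
\end{equation}
A centered $D\in L_2(P_0)$ is a \emph{gradient} of a parameter if, along every regular path, that parameter has derivative $\E(Ds)$ at zero. The \emph{EIF} is the gradient in the closed linear span of the scores of regular paths. It is unique, since the difference of two such gradients is orthogonal to itself. In particular, a gradient that is the score of a regular path is the EIF.

\subsection{Interpretation and scope of the conditions}
Conditions (A2)--(A4) are those of \citet{Kim2026}, without the boundary conditions for integration by parts. Square integrability of $\Delta_{\bbeta_0}$ is necessary for the claimed EIF to have finite variance. We need no second derivative of $m$, no error moment beyond the second, and no positivity of $f_a$.

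The two displays in (A1) spell out the differentiability that the original statement presupposes. Condition \eqref{eq:smooth} holds \emph{if and only if} the regression score that Kim projects exists in quadratic mean; see Section~\ref{sec:scope}. Condition \eqref{eq:envelope} allows $\E\Delta_{\bbeta}$ to be differentiated under the expectation. It follows from the integrable Hessian envelope assumed in the current arXiv version of \citet{Kim2026}. Both displays hold if the gradients of $m(a,\bW;\cdot)$ have a square-integrable local envelope, and so for every square-integrable linear basis. Section~\ref{sec:scope} also shows that pointwise smoothness alone would not suffice.

Some tail condition on paths is needed whenever a mean is differentiated, because a mass $|t|^3$ placed at distance $|t|^{-3}$ changes the mean without affecting the score. We use \eqref{eq:tails} only to differentiate the mean-zero restriction and the ATE. The proof therefore applies to any other convention that permits these two differentiations and admits the paths we construct. We do not require the covariate law and the two error densities to be separately differentiable along a path.

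\subsection{EIF and efficiency bound}
Write $\rho=\rho_A(\varepsilon)$ and $\bar q_a=\E(q\mid A=a)$, and define
\begin{equation}\label{eq:S}
S=(q-\bar q_A)\,\rho+\bar q_A\frac{\varepsilon}{v_A},
\qquad
I_{\bbeta}=\E(SS^\top),
\qquad
\nabla\Psi=\E\{q_1(\bW)-q_0(\bW)\}.
\end{equation}
Independence within arms makes $S$ and $q\rho$ square integrable.

\begin{theorem}[Efficient influence function; Kim, 2026]\label{thm:EIF}
Assume (A1)--(A4). In model \eqref{eq:model}, the efficient score for $\bbeta$ is $S$, the EIF for $\bbeta$ is $I_{\bbeta}^{-1}S$, and the EIF for the ATE is
\begin{equation}\label{eq:EIF}
D^*_\Psi=\Delta_{\bbeta_0}(\bW)-\Psi(P_0)+\nabla\Psi^\top I_{\bbeta}^{-1}S .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:main}, and it explains the form of $S$. Moving $\bbeta$ in a direction $b$ requires the conditional mean to move at rate $b^\top q$. The arm average $b^\top\bar q_a$ can be supplied by tilting $f_a$, with score $b^\top\bar q_a\varepsilon/v_a$. A tilt that varied with $\bW$ would in general destroy independence. The remainder $b^\top(q-\bar q_a)$ is therefore supplied by a shift, with score $b^\top(q-\bar q_a)\rho$. The two scores add to $b^\top S$.

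\begin{corollary}[Efficiency bound and pooling]\label{cor:bound}
Under (A1)--(A4), the efficiency bound for the ATE is
\[
\mathcal B_{\mathrm{arm}}=\Var\{\Delta_{\bbeta_0}(\bW)\}+\nabla\Psi^\top I_{\bbeta}^{-1}\nabla\Psi .
\]
If $f_0=f_1$, the EIF $D^*_{\mathrm{pool}}$ in the submodel with a common error law is given by \eqref{eq:S}--\eqref{eq:EIF} with $\E q$ in place of $\bar q_A$. Its variance $\mathcal B_{\mathrm{pool}}$ satisfies
\[
\mathcal B_{\mathrm{arm}}-\mathcal B_{\mathrm{pool}}=\E(D^*_\Psi-D^*_{\mathrm{pool}})^2 .
\]
\end{corollary}

The two displayed identities also appear in \citet{Kim2026}. Section~\ref{sec:cor} derives them from the same construction.

\section{Discussion}
An efficiency proof has two obligations. The candidate must represent the derivative along every submodel, and it must be attainable from scores within the model. Identifying the whole tangent space meets both, but yields more than either requires. In the present model the first obligation needs only independence and centering, and the second needs only one submodel.

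The construction depends on the additive form of the error, since a shift of the outcome then changes the regression function and nothing else. It does not depend on the number of arms, and it applies to any finite partition of the values of $\bX$ with one error law per cell. Error laws that vary continuously with the covariates are outside the result proved here.

\section*{AI Use Disclosure}
This manuscript, including its proofs, was written by an AI system. It involves no data or code.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:EIF}}\label{sec:main}
We use three familiar rules of calculus for scores, proved in Section~\ref{sec:rules}. The paths in them need not lie in the model. Let $\kappa(u)=1+\tanh u$.

\begin{lemma}[Rules for scores]\label{lem:rules}
Assume (A2) and (A3).
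\begin{enumerate}
\item[(a)] \emph{Expectation.} If $P_t$ has score $s$ and $\E_tg^2$ is bounded near $t=0$, then $\E_tg$ has derivative $\E(gs)$ at zero.
\item[(b)] \emph{Tilt.} If $g_1,g_2\in L_2(P_0)$ are centered, then the path proportional to $\kappa(tg_1)\kappa(tg_2)\,dP_0$ has score $g_1+g_2$.
\item[(c)] \emph{Shift.} If $P_t$ has score $s$, $h(\bX)\in L_2(P_0)$, and $\|\delta_t(\bX)-th(\bX)\|_\wedge=o(t)$, then the law of $(\bX,Y+\delta_t(\bX))$ under $P_t$ has score $s+h\rho$.
\end{enumerate}
\end{lemma}

Taking $g=1$ in (a) shows that scores are centered. By (c), $\one_a\rho$ is a score, so $\E(\rho\mid A)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:EIF}]
\textbf{Step 1: tilt, then shift.}
Let $b\in\R^k$, and let $r(\bX)\in L_2(P_0)$ be centered. We construct a regular path with $\dot\bbeta=b$ and score $r+b^\top S$.

Put $c_a=b^\top\bar q_a/v_a$ and define
\[
dQ_t\propto\kappa\{tr(\bX)\}\,\kappa(tc_A\varepsilon)\,dP_0 .
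\]
By (b), $Q_t$ has score $r+c_A\varepsilon$. In each arm the weight is a function of $\bW$ times a function of $\varepsilon$, so $\varepsilon\perp\bW\mid A$ under $Q_t$. Since $|\kappa(u)-1|\le|u|$ and $\kappa'(0)=1$, dominated convergence shows that the $Q_t$-mean of $\varepsilon$ in arm $a$ is
\[
e_a(t)=\frac{\int u\,\kappa(tc_au)f_a(u)\,du}{\int\kappa(tc_au)f_a(u)\,du}
=tc_av_a+o(t)=t\,b^\top\bar q_a+o(t).
\]
Draw an observation from $Q_t$ and replace its outcome by
\[
m(\bX;\bbeta_0+tb)+\{\varepsilon-e_A(t)\}.
\]
The resulting law $P_t$ is in model \eqref{eq:model}, with parameter $\bbeta_0+tb$. By \eqref{eq:smooth}, the outcome has been shifted by $t\,b^\top(q-\bar q_A)$, up to $o(t)$ in $\|\cdot\|_\wedge$. So by (c) the score of $P_t$ is
\[
r+c_A\varepsilon+b^\top(q-\bar q_A)\rho=r+b^\top S .
\]
The weights $dQ_t/dP_0$ are positive and uniformly bounded for small $t$, which gives positivity and \eqref{eq:tails}. The new error densities also satisfy (A3), because $\kappa'/\kappa$ is bounded.

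\medskip
\noindent\textbf{Step 2: shift back.}
Now let $P_t$ be any regular path, with score $s$. Subtract $m(\bX;\bbeta_t)-m(\bX;\bbeta_0)$ from the outcome. By \eqref{eq:smooth} and (c), the resulting path $\tilde P_t$ has score
\[
\tilde s=s-\rho\,q^\top\dot\bbeta .
\]
It has parameter $\bbeta_0$ for every $t$, so its error is the fixed function $\varepsilon$. We differentiate the two restrictions on this error by means of (a).

Centering says that $\tilde\E_t(\one_a\varepsilon)=0$. Hence $\E(\one_a\varepsilon\,\tilde s)=0$.

For independence, let $\varphi(\varepsilon)$ and $\psi(\bW)$ be bounded and centered under $P_0(\cdot\mid A=a)$. Then
\[
\tilde\E_t(\one_a\varphi\psi)=\frac{\tilde\E_t(\one_a\varphi)\,\tilde\E_t(\one_a\psi)}{\tilde P_t(A=a)}=O(t)\cdot O(t),
\]
so $\E(\one_a\varphi\psi\,\tilde s)=0$. Within an arm the $L_2$ norm of $\varphi\psi$ is the product of the two norms. The identity therefore extends by continuity to all centered square-integrable $\varphi$ and $\psi$, and in particular to $\rho_a$ and the coordinates of $q_a-\bar q_a$.

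Both terms of $S$ are thus orthogonal to $\tilde s$. Equivalently,
\begin{equation}\label{eq:key}
\E(Ss)=\Gamma\dot\bbeta\quad\text{along every regular path},\qquad\text{where }\Gamma=\E(S\rho\,q^\top).
\end{equation}

\noindent\textbf{Step 3: combine.}
Apply \eqref{eq:key} to the path of Step~1 with $r=0$. This gives $I_{\bbeta}b=\Gamma b$ for every $b$, so $\Gamma=I_{\bbeta}$ and
\begin{equation}\label{eq:beta}
\dot\bbeta=\E(I_{\bbeta}^{-1}S\,s)\quad\text{along every regular path}.
\end{equation}
Each coordinate of $I_{\bbeta}^{-1}S$ is therefore a gradient, and it is a score by Step~1. So $I_{\bbeta}^{-1}S$ is the EIF for $\bbeta$, which is to say that $S$ is the efficient score.

For the ATE, put $r=\Delta_{\bbeta_0}-\Psi(P_0)$ and $G_t=(\Delta_{\bbeta_t}-\Delta_{\bbeta_0})/t$. Along any regular path,
\[
\frac{\Psi(P_t)-\Psi(P_0)}{t}=\frac{\E_tr}{t}+\E G_t+(\E_t-\E)G_t .
\]
The first term tends to $\E(rs)$ by (a). By \eqref{eq:envelope}, $|G_t|\le CM$ for a constant $C$, so the second tends to $\nabla\Psi^\top\dot\bbeta$ by dominated convergence. The third tends to zero: use convergence of $P_t$ to $P_0$ in total variation on $\{M\le N\}$, and \eqref{eq:tails} on its complement. By \eqref{eq:beta}, the limit is $\E(D^*_\Psi s)$.

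Thus $D^*_\Psi$ is a gradient. It is also the score of the path in Step~1 for this $r$ and $b=I_{\bbeta}^{-1}\nabla\Psi$. Hence it is the EIF.
\end{proof}

The description of $S$ as a projection residual is a by-product. By \eqref{eq:key}, $S$ is orthogonal to the score of every regular path that holds $\bbeta$ fixed. Shifting back the path of Step~1 with $r=0$ shows that $b^\top(S-q\rho)$ is such a score.

\subsection{Proof of Lemma~\ref{lem:rules}}\label{sec:rules}
(a) We have $(\E_tg-\E g)/t=\langle(\xi_t-\xi_0)/t,\;g(\xi_t+\xi_0)\rangle$. The first factor converges in norm to $s\xi_0/2$. The second is bounded in $L_2$ and converges in norm to $2g\xi_0$ on each set $\{|g|\le N\}$, so it converges weakly. The inner product therefore tends to $\E(gs)$.

\medskip\noindent
(b) Both $\kappa$ and $\sqrt\kappa$ are bounded and Lipschitz, and $\kappa(0)=\kappa'(0)=1$. By dominated convergence,
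\[
\{\kappa(tg_1)\kappa(tg_2)\}^{1/2}=1+\tfrac t2(g_1+g_2)+o(t)\quad\text{in }L_2(P_0).
\]
The squared norm of this function is the normalizing constant. It equals $1+o(t)$ because $g_1+g_2$ is centered.

\medskip\noindent
(c) The map $T_\delta\zeta(\mathbf x,y)=\zeta(\mathbf x,y-\delta(\mathbf x))$ is an isometry of $L_2$. Continuity of translation in $L_2(\R)$ and dominated convergence in $\mathbf x$ give, for $g\in L_2(P_0)$,
\begin{equation}\label{eq:cont}
T_\delta(g\xi_0)\to g\xi_0\quad\text{as }\delta(\bX)\to0\text{ in }P_0\text{-probability}.
\end{equation}
Also, $\sqrt{f_a}$ is locally absolutely continuous with derivative $-\rho_a\sqrt{f_a}/2$. To see this, let $\eta\downarrow0$ in $\sqrt{f_a+\eta}$, whose derivative is dominated by $|\rho_a|\sqrt{f_a}/2\in L_2(\R)$. It follows that
\[
H_a(u):=\|\sqrt{f_a}(\cdot-u)-\sqrt{f_a}\|_{L_2(\R)}\le\min\{2,\,|u|\sqrt{J_a}/2\}.
\]
The shifted path has root density $T_{\delta_t}\xi_t$, and by the fundamental theorem of calculus
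\begin{equation}\label{eq:split}
\frac{T_{\delta_t}\xi_t-\xi_0}{t}
=T_{\delta_t}\frac{\xi_t-\xi_0}{t}
+\frac{T_{\delta_t}\xi_0-T_{th}\xi_0}{t}
+\int_0^1T_{\theta th}\big(\tfrac12h\rho\,\xi_0\big)\,d\theta .
\end{equation}
By isometry and \eqref{eq:cont}, the first term tends to $s\xi_0/2$ and the third to $h\rho\,\xi_0/2$. The second has squared norm $t^{-2}\E\{H_A(\delta_t-th)^2\}$. This is at most a constant times $t^{-2}\|\delta_t-th\|_\wedge^2$, which tends to zero. \qed

\subsection{Proof of Corollary~\ref{cor:bound}}\label{sec:cor}
Since $\E(S\mid\bX)=0$, the two parts of \eqref{eq:EIF} are uncorrelated. This gives $\mathcal B_{\mathrm{arm}}$.

In the common-error submodel the error is independent of $\bX$. Repeat Section~\ref{sec:main} with the whole population as a single arm: replace $\one_a$ by $1$, $\bar q_a$ by $\E q$, and $\psi(\bW)$ by $\psi(\bX)$. Let $S_{\mathrm{pool}}$ be the resulting version of $S$. The pooled paths of Step~1 are also regular in model \eqref{eq:model}, so \eqref{eq:beta} shows that $b^\top S_{\mathrm{pool}}=0$ forces $b=0$. The pooled information matrix is therefore invertible, and Step~3 applies.

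Finally, differentiate $\Psi$ along the pooled path with score $D^*_{\mathrm{pool}}$, using each of the two gradients. This gives $\E(D^*_\Psi D^*_{\mathrm{pool}})=\mathcal B_{\mathrm{pool}}$. Expanding $\E(D^*_\Psi-D^*_{\mathrm{pool}})^2$ completes the proof. \qed

\subsection{The differentiability condition}\label{sec:scope}
This section supports two comments in Section~3.4 and is not used in the proofs above.

First, given (A2), (A3), and $q\in L_2(P_0)$, condition \eqref{eq:smooth} is equivalent to quadratic-mean differentiability, with score $q\rho$, of the submodel that varies only $\bbeta$. The argument for the last term of \eqref{eq:split} shows that the family obtained by shifting $P_0$ by $q^\top(\bbeta-\bbeta_0)$ has this score. The actual submodel has the same score exactly when its root density is within $o(|\bbeta-\bbeta_0|)$ of the root density of that family. The squared distance between them is $\E\{H_A(R_{\bbeta})^2\}$, where $R_{\bbeta}$ is the remainder in \eqref{eq:smooth}. Now $H_a$ is continuous and is positive away from zero. Moreover, $H_a(u)/|u|\to\sqrt{J_a}/2>0$ as $u\to0$, and $H_a(u)\to\sqrt2$ as $|u|\to\infty$. So $H_a(u)$ lies between two positive multiples of $\min(1,|u|)$, and the equivalence follows.

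Second, pointwise smoothness with square-integrable gradients does not by itself make the ATE differentiable in the parameter. Let $W$ be uniform on $(0,1)$, let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$, and put $m(a,w;\beta)=a\{\beta+\chi(\beta/w)\}$. This function is smooth in $\beta$, and for each $\beta$ its derivative is bounded in $(a,w)$. Yet for $|\beta|\le1$,
\[
\E\Delta_\beta(W)=\beta+\max(\beta,0)\int_{1/2}^1\chi(1/u)\,du,
\]
which has no derivative at $\beta_0=0$. Some uniformity of the kind stated in (A1) is thus implicit in any version of the theorem.

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(1998)]{BickelEtAl1998}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1998).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}. Springer.

\bibitem[Efron(1981)]{Efron1981}
Efron, B. (1981). Nonparametric standard errors and confidence intervals.
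\emph{Canadian Journal of Statistics}, 9, 139--158.

\bibitem[Frangakis(2020)]{Frangakis2020}
Frangakis, C.~E. (2020). The method of envelopes to concisely calculate semiparametric efficient scores under parametric restrictions.
\emph{International Journal of Biostatistics}, doi:10.1515/ijb-2019-0043.

\bibitem[Hahn(1998)]{Hahn1998}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects.
\emph{Econometrica}, 66, 315--331.

\bibitem[H\'ajek(1972)]{Hajek1972}
H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation.
\emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1, 175--194.

\bibitem[Hirose and Lee(2012)]{HiroseLee2012}
Hirose, Y. and Lee, A. (2012). Reparametrization of the least favorable submodel in semi-parametric multisample models. arXiv:1205.1920.

\bibitem[Ibragimov and Has'minskii(1981)]{IbragimovHasminskii1981}
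Ibragimov, I.~A. and Has'minskii, R.~Z. (1981).
\emph{Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Kim(2023)]{Kim2023}
Kim, M. (2023). Appropriate use of parametric and nonparametric methods in estimating regression models with various shapes of errors.
\emph{Stat}, 12, e606.

\bibitem[Kim(2026)]{Kim2026}
Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.

\bibitem[M\"uller(2009)]{Muller2009}
M\"uller, U.~U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random.
\emph{Annals of Statistics}, 37, 2245--2277.

\bibitem[Nabi(2026)]{Nabi2026}
Nabi, R. (2026). Semiparametric efficiency theory as differential calculus on a space of probability distributions. arXiv:2606.22784.

\bibitem[Rosenbaum and Rubin(1983)]{RosenbaumRubin1983}
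Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the propensity score in observational studies for causal effects.
\emph{Biometrika}, 70, 41--55.

\bibitem[Severini and Tripathi(2001)]{SeveriniTripathi2001}
Severini, T.~A. and Tripathi, G. (2001). A simplified approach to computing efficiency bounds in semiparametric models.
\emph{Journal of Econometrics}, 102, 23--66.

\bibitem[Stein(1956)]{Stein1956}
Stein, C. (1956). Efficient nonparametric testing and estimation.
\emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1, 187--195.

\bibitem[Sueishi(2016)]{Sueishi2016}
Sueishi, N. (2016). A simple derivation of the efficiency bound for conditional moment restriction models.
\emph{Economics Letters}, 138, 57--59.

\bibitem[Tsiatis(2006)]{Tsiatis2006}
Tsiatis, A.~A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem[van~der Vaart(1998)]{vdVaart1998}
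van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
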